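# Optimal Rademacher bounds for cross-validation errors with an application to the lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Hong and Fisher bound the $K$-fold cross-validation ($K$-CV) error by the average training error, two Rademacher complexities and a Chebyshev term. The larger complexity is that of the whole model class on a single fold. We show that at confidence $1-\delta$ it can be replaced by the complexity of subclasses with at most $1/\delta$ elements. The new bound involves no autocovariances, has exponential tails under Orlicz conditions, and allows infinite variance. We then determine the best possible bound for every model class, distribution and number of folds, up to absolute constants and a Bernstein-type remainder. For algorithms that ignore the order of their training data, we obtain a further improvement. On the $L^1$ ball of the lasso with an equicorrelated Gaussian design, the optimal dependence on the confidence level falls from $\sqrt{\log(1/\delta)}$ to $\sqrt{\log\log(1/\delta)}$.

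## 1. Introduction

Models are routinely compared by their cross-validation error (CV error). The comparison is only informative if we know how far that error can move by chance. In this paper, we ask how far the CV error can lie from the average training error when all we know about the algorithm is the class from which it picks a model.

### 1.1 $K$-fold cross-validation

A sample of size $n$ is divided into $K\ge2$ folds of size $m=n/K$. In round $q$, a model $b_q$ is fitted to the $n_t=n-m$ points outside fold $q$. Its mean loss on those points is the *training error*, and its mean loss on fold $q$ is the *prediction error*. Averaging over rounds gives the *average training error* and the *CV error*. We write $G$ for the second minus the first.

If every round returns the same model, then $G=0$. A bound on $G$ therefore has content only when the model may vary with the round.

### 1.2 Relevant literature

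The main theorem of Xu, Hong and Fisher (2020, Theorem 3.2) is obtained by taking a supremum over the class in each round. After eliminating an auxiliary parameter, its subgaussian case says that, with probability at least $1-\delta$,
$$
G\le \mathrm{RC}_{n_t}+\mathrm{RC}_{m}+B\sqrt{\frac{2(2\theta-1)(1+2V_K)}{n\delta}}. \tag{1.1}
$$
Here $\mathrm{RC}_k$ is Rademacher complexity on $k$ points and $B^2$ is the largest variance of the loss. The factor $\theta\ge1$ is the price of exchanging a supremum with an expectation, and $V_K$ sums unknown autocorrelations between rounds. The term $\mathrm{RC}_m$ does not decrease as folds are added.

A second approach compares the CV error with a single hold-out error through Jensen's inequality (Blum, Kalai and Langford, 1999; Cornec, 2010). For losses bounded by $M$, it gives a bound of order
$$
\mathrm{RC}_{n_t}+M\sqrt{\log(1/\delta)/m}. \tag{1.2}
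$$
Other bounds require empirical risk minimization or stability (Kearns and Ron, 1999; Cornec, 2010; Abou-Moustafa and Szepesvári, 2017).

Recent lower bounds concern second moments. Nachum, Urbanke and Weinberger (2025, 2026) prove a minimax lower bound of order $\sqrt K/n$ on the mean squared error of $K$-CV for empirical risk minimizers. They also construct rules for which this error has order $K/n$. The preprint arXiv:2612.41595 gives sharp second-moment bounds over all learners, attained by parity rules and by an order-dependent rule. These results choose a worst-case problem. They do not identify the best confidence bound for a given class and distribution.

### 1.3 Contribution

We make three contributions.

1. We replace $\mathrm{RC}_m$ in (1.1) by the complexity of subclasses of size about $1/\delta$. We also remove $V_K$ and the need for a finite variance (Theorem 3.1).
2. We prove matching upper and lower bounds for *each* class and distribution (Theorem 3.2). The resulting rate can be smaller than both the uniform and the hold-out rates by an unbounded factor.
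3. We show that symmetry of the algorithm alone can give an exponentially better dependence on the confidence level (Theorem 4.1). The improvement is sharp for the lasso class (Theorem 5.1).

Section 2 gives the definitions and assumptions. Sections 3 and 4 treat arbitrary and symmetric algorithms, respectively. Section 5 applies the results to the lasso, and Section 6 concludes. All proofs are in Appendix A.

## 2. Definitions and assumptions

**Definition 2.1 (Subsamples, algorithms and errors).**

1. The observations $Z_1,\dots,Z_n$ have law $P$. For $I\subset[n]=\{1,\dots,n\}$, let $P_If=|I|^{-1}\sum_{i\in I}f(Z_i)$. The folds $I_1,\dots,I_K$ are consecutive blocks of size $m$. We write $P_q=P_{I_q}$ and $P_{-q}=P_{[n]\setminus I_q}$.
2. The model class is $\Lambda$, the loss is $Q(b,z)$, and the population error is $\mathcal R(b)=PQ(b,\cdot)$.
3. An *algorithm* is a measurable map $A$ from sequences of $n_t$ observations to $\Lambda$. It is *symmetric* if permuting its input does not change its output. With $b_q=A((Z_i)_{i\notin I_q})$, set
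$$G(A)=\frac1K\sum_{q=1}^K(P_q-P_{-q})Q(b_q,\cdot).$$
4. The *optimal bound* at level $\delta$ is
$$\Gamma(\delta)=\inf\{x:\Pr(|G(A)|>x)\le\delta\text{ for every algorithm }A\}.$$
Restricting to symmetric algorithms defines $\Gamma_{\rm sym}(\delta)$.
5. We write $\|X\|_k$ for the $L^k$ norm and $\|X\|_{\Psi_\nu}=\inf\{a>0:\mathbb Ee^{|X/a|^\nu}\le2\}$ for the Orlicz norm.

Throughout, $0<\delta\le1/3$ and $t=\lceil\log(1/\delta)\rceil\ge2$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

Fix a function $g$ with $Pg=0$, and put
$$h_b=Q(b,\cdot)-\mathcal R(b)-g,\qquad H=\{h_b:b\in\Lambda\}.$$
Since $\sum_q(P_q-P_{-q})=0$, the choice of $g$ does not affect $G$:
$$
G=\frac1K\sum_q(P_q-P_{-q})h_{b_q}=\frac1{K-1}\sum_q(P_q-P_{[n]})h_{b_q}. \tag{2.1}
$$
The choice $g=0$ corresponds to the setting of Xu, Hong and Fisher. If $g$ is the centered loss of some member of $\Lambda$, then $0\in H$.

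For $F\subset H$, let
$$\rho_q(F)=\sup_{h\in F}|P_qh|,\qquad \rho_{-q}(F)=\sup_{h\in F}|P_{-q}h|,\qquad \bar\rho(F)=\frac1K\sum_q\rho_q(F).$$
We abbreviate $\rho_1(H)$ to $\rho$.

### 2.1 Complexity measures for a model class

**Definition 2.2 (Rademacher and subclass complexity).** Let $\omega_i$ be independent random signs, independent of the data. As in Bartlett and Mendelson (2002), set
$$\mathrm{RC}_k(F)=\mathbb E\sup_{h\in F}\Big|\frac2k\sum_{i=1}^k\omega_ih(Z_i)\Big|.$$
For $N\ge1$, the *subclass complexity* is
$$\mathrm{RC}^{[N]}_k(H)=\sup\{\mathrm{RC}_k(F):F\subset H,\ |F|\le N\}.$$

The standard symmetrization inequalities for centered classes give
$$
\tfrac14\mathrm{RC}_k(F)\le\mathbb E\sup_{h\in F}|P_{[k]}h|\le\mathrm{RC}_k(F). \tag{2.2}
$$
If $|h|\le M$ on $H$, the maximal inequality for finite classes gives
$$\mathrm{RC}_m^{[1/\delta]}(H)\le\min\{\mathrm{RC}_m(H),\,CM\sqrt{t/m}\}.$$
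Thus, up to a constant, subclass complexity is at most the single-fold term in either (1.1) or (1.2).

### 2.2 Main assumptions

**A1.** The class $\Lambda$ is countable, and each $Q(b,\cdot)$ is integrable.

**A2.** The observations are i.i.d.

Countability serves only to ensure measurability. The finite-dimensional examples below have continuous losses and need no such restriction. Under A2, consecutive folds and randomly drawn folds have the same law.

## 3. Upper bounds for CV errors with arbitrary algorithms

The model $b_q$ is independent of fold $q$. On that fold, it is therefore exchangeable with models fitted to fresh samples. This lets us replace the $K$ dependent fits by one finite set that is independent of all the data.

**Lemma 3.1.** *Assume A1–A2. Run $A$ on $N$ independent samples of size $n_t$ from $P$, independent of the data. Let $F$ consist of the resulting functions $h_b$. Then*
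$$|G(A)|\le T_F+\Xi,\qquad T_F=\bar\rho(F)+\frac1K\sum_q\rho_{-q}(H),$$
*where $\Xi\ge0$ and $\mathbb E\,\Xi\le\mathrm{RC}_m^{[N]}(H)/N$.*

Xu, Hong and Fisher use finitely many refits as a computational substitute for the class. Lemma 3.1 justifies such a substitution in the validation term, provided that the refits use independent samples. Related ways of exploiting the law of an algorithm's output, for a single fit, appear in Asadi, Abbe and Verdú (2018) and Sachs et al. (2023).

**Theorem 3.1 (Upper bounds for the CV error).** *Assume A1–A2. For every algorithm $A$ and integer $N\ge1$, with probability at least $1-2\delta$,*
$$
|G(A)|\le\mathrm{RC}_{n_t}(H)+\Big(1+\frac1{N\delta}\Big)\mathrm{RC}_m^{[N]}(H)+\varsigma,
$$
*where $\varsigma$ is any one of*
$$
4\|\rho\|_\nu\Big(\frac{2}{\delta K^{\nu-1}}\Big)^{1/\nu}\ \ (1<\nu\le2),\qquad
4\|\rho\|_{\Psi_2}\sqrt{\frac{2t}K},\qquad
8\|\rho\|_{\Psi_1}\max\Big\{\sqrt{\frac tK},\frac tK\Big\}.
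$$

For $g=0$, the complexities in this theorem may also be computed from the uncentered losses, since the proof uses only the right-hand inequality in (2.2).

Under the assumptions behind (1.1), $\|\rho\|_2^2=\theta B^2/m$. Taking $\nu=2$ and $N\to\infty$ therefore recovers (1.1), up to an absolute factor in its last term and without $V_K$. Taking $N=\lceil1/\delta\rceil$ shows that the complexity of the whole class is needed only at the training size $n_t$.

The next theorem shows that subclass complexity is the correct quantity for every class. Define
$$
\sigma^2=\sup_{h\in H}Ph^2,\qquad \xi=\Big\|\max_{i\le n}\sup_{h\in H}|h(Z_i)|\Big\|_t,\qquad r=\frac{t\xi}n .
$$

**Theorem 3.2 (The optimal bound).** *There are absolute constants $c,C,\delta_0>0$ with the following property. Assume A1–A2, choose $g$ so that $0\in H$, and suppose that $\delta\le\delta_0$ and $\xi<\infty$. Put*
$$
\Theta(\delta)=\mathrm{RC}_{n_t}(H)+\mathrm{RC}_m^{[1/\delta]}(H)+\sigma\sqrt{\frac tn}.
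$$
*Then, for every $K\ge2$ dividing $n$,*
$$c\,\Theta(\delta)-Cr\ \le\ \Gamma(\delta)\ \le\ C\,\Theta(\delta)+Cr .$$

If $|h|\le M$ on $H$, then $r\le Mt/n$, the usual second-order term in Bernstein's inequality. If $\sup_h|h|$ has Orlicz-$\Psi_\nu$ norm $M$ for some $\nu>0$, then $r\le C_\nu Mt(t+\log n)^{1/\nu}/n$.

The lower bound uses a checksum. Each fold is labelled by its worst model among $N$ candidates, and the algorithm bets on the sum of all labels modulo $N$. When the bet is right, it recovers the missing label in every round at once. This device comes from hat-guessing games (Butler et al., 2008). Aden-Ali et al. (2023) use a related coding idea for the one-inclusion graph algorithm.

The optimal bound can be much smaller than both earlier bounds. Let $Z$ be standard Gaussian in dimension $\lceil e^t\rceil$, let $Q(b,z)=\langle b,z\rangle$, and let $\Lambda=\{b:\sum_j jb_j^2\le1\}$. Take $K,m\ge t$. Both $\mathrm{RC}_m(H)$ and the largest hold-out deviation at level $\delta$ have order $\sqrt{t/m}$.

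Now split each $b$ after coordinate $t$. The first part contributes at most $C\sqrt{\log t/m}$ to the subclass complexity. The second part has Euclidean norm at most $t^{-1/2}$, so it contributes at most $C/\sqrt m$. The other terms in Theorem 3.2 are $O(1/\sqrt m)$. Hence $\Gamma(\delta)\le C\sqrt{\log t/m}$.

## 4. Upper bounds for CV errors with symmetric algorithms

The checksum algorithm needs to know which training points share a fold. Most estimators do not use this information. We now show that this restriction can change the rate.

### 4.1 Random partitions

For a symmetric algorithm, we may condition on the unordered sample and regard the folds as a random partition. The following known inequality lets us treat its blocks almost as if they were independent. It is due to Carlen, Lieb and Loss (2006) for singletons and to Barthe et al. (2011) for blocks.

**Lemma 4.1.** *Let $\pi$ be a uniform permutation of $[n]$, and let $f_1,\dots,f_K$ be positive functions on its subsets of size $m$. Then*
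$$\mathbb E\prod_qf_q(\pi(I_q))\le\prod_q\big(\mathbb Ef_q(\pi(I_q))^2\big)^{1/2}.$$

### 4.2 Upper bounds with symmetric algorithms

Suppose that $H$ lies in the convex hull of functions $\phi_1,\dots,\phi_d$ satisfying
$$P\phi_j=0,\qquad P\phi_j^2\le\sigma_0^2,\qquad|\phi_j|\le M.$$
Call $j$ and $j'$ *neighbors* if $j=j'$ or $P\phi_j\phi_{j'}>\sigma_0^2/t$. Let $\Delta$ be the largest number of neighbors of an index. For an orthogonal family together with its negatives, $\Delta=1$.

**Theorem 4.1 (Upper bound for symmetric algorithms).** *Assume A1–A2 and the conditions above. Let $L=t+\log(dn)$ and $s=\max\{\sigma_0,ML/\sqrt m\}$. Then*
$$
\Gamma_{\rm sym}(\delta)\le Cs\left(\sqrt{\frac{t+\log d}{n}}+\sqrt{\frac{\log(t\Delta)}{m}}\right).
$$

When $m\ge(ML/\sigma_0)^2$, we have $s=\sigma_0$. Both $\log d$ and $\log(1/\delta)$ are then divided by the full sample size. If $\Delta=1$, the fold size enters only through $\sqrt{\log\log(1/\delta)/m}$. No stability or optimality of the algorithm is assumed.

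To see why, split a validation fold into random halves. If the fitted model is unusually bad on the fold, it is usually bad on both halves. Any single function is rarely bad on the first half, so the algorithm must spread its choices over many functions as that half varies. The second half is independent of these choices, and it is very unlikely to be bad for many weakly correlated functions at once.

## 5. Application to the lasso

We use the equicorrelated Gaussian design, which Xu, Hong and Fisher simulate with $\gamma=1/2$. Let $W_0,\dots,W_p,\varepsilon$ be independent standard Gaussian variables. Fix $\gamma\in[0,1)$ and $R>0$, and set
$$x_j=\sqrt\gamma\,W_0+\sqrt{1-\gamma}\,W_j,\qquad y=\mathbf x^\top\beta^*+\varepsilon,\qquad\|\beta^*\|_1\le R/2.$$
The class is $\Lambda=\{\beta:\|\beta\|_1\le R\}$, and the loss is $(y-\mathbf x^\top\beta)^2$. The constrained lasso is a symmetric algorithm with values in $\Lambda$, provided that ties are broken without reference to the order of the data. So are its thresholded and refitted versions, if they are kept inside the ball.

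**Theorem 5.1 (Exact rates for the lasso class).** *There is $\delta_1=\delta_1(\gamma,R)>0$ with the following property. Let $p\ge2$, $\delta\le\delta_1$ and $L=t+\log(pn)$. Suppose that $K\ge L$ and $m\ge L^4$. Then, with $g=\varepsilon^2-1$ and constants depending only on $\gamma$ and $R$,*
$$
\mathrm{RC}_m(H)\asymp\sqrt{\frac{\log p}{m}},\qquad
\Gamma(\delta)\asymp\sqrt{\frac{\log\min\{p,1/\delta\}}{m}},\qquad
\Gamma_{\rm sym}(\delta)\asymp\sqrt{\frac{\log\min\{p,\log(1/\delta)\}}{m}}.
$$

For fixed $\delta$, the factor $\sqrt{\log p}$ in (1.1) disappears. For $p=n$, $\delta=1/n$ and $K=m=\sqrt n$, the uniform and hold-out rates are both $\sqrt{\log n/m}$. Every symmetric algorithm, including the lasso, satisfies a bound of order $\sqrt{\log\log n/m}$.

The lower bounds concern the worst algorithm with values in the ball. They do not exclude better bounds that use the optimality conditions of the lasso.

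## 6. Conclusion

At confidence $1-\delta$, the worst-case gap between the CV error and the average training error is governed by three quantities. They are the complexity of the class on a training set, the complexity of $1/\delta$ models on a fold, and a deviation term at the full sample size. Each is necessary for every class, up to the remainder $r$. For symmetric algorithms, the second quantity can be much smaller.

Our results have two limitations. For symmetric algorithms, we prove matching bounds only for the lasso class, and a characterization for every class remains open. Also, we treat only i.i.d. data and do not revisit the $\beta$-mixing extension of (1.1).

## Appendix A. Mathematical proofs

We use the following published inequalities.

**Bernstein's inequality.** Let $\bar X$ be the mean of $k$ i.i.d. centered variables with variance at most $v$ and absolute value at most $M$. Then
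$$\Pr(\bar X\ge\eta)\le\exp\Big(-\frac{k\eta^2}{2v+2M\eta/3}\Big),\qquad \Pr\Big(\bar X>\sqrt{\frac{2vx}k}+\frac{Mx}{3k}\Big)\le e^{-x}.$$
These bounds also hold for sampling without replacement (Hoeffding, 1963, Theorem 4).

**The von Bahr–Esseen (1965) inequality.** For martingale differences $d_q$ and $1\le\nu\le2$, we have $\mathbb E|\sum_qd_q|^\nu\le2\sum_q\mathbb E|d_q|^\nu$.

**The moment form of Talagrand's inequality** (Giné, Latała and Zinn, 2000, Proposition 3.1). Let $S=\sup_f|\sum_if(X_i)|$, where the $X_i$ are independent, the class is countable, and every $f(X_i)$ is centered. For $k\ge2$,
$$\|S\|_k\le C\Big(\mathbb ES+\Big(k\sup_f\sum_i\mathbb Ef(X_i)^2\Big)^{1/2}+k\Big\|\max_i\sup_f|f(X_i)|\Big\|_k\Big).$$

**The Paley–Zygmund inequality.** For $X\ge0$ and $0<a<1$, we have $\Pr(X\ge a\mathbb EX)\ge(1-a)^2(\mathbb EX)^2/\mathbb EX^2$.

### Proof of Lemma 3.1

Set
$$\Xi=\frac1K\sum_q\big(|P_qh_{b_q}|-\rho_q(F)\big)_+.$$
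Then (2.1) gives $|G|\le T_F+\Xi$.

Fix $q$, and call the fresh fits $b_1',\dots,b_N'$. Put $X_0=|P_qh_{b_q}|$ and $X_j=|P_qh_{b_j'}|$. Given fold $q$, the variables $X_0,\dots,X_N$ are i.i.d. Let $M_0=0$ and $M_j=\max(X_1,\dots,X_j)$. By (2.2), $\mathbb EM_N\le\mathrm{RC}_m^{[N]}(H)$, which we may assume finite. For $1\le j\le N$,
$$\mathbb E(X_0-M_N)_+\le\mathbb E(X_0-M_{j-1})_+=\mathbb E(X_j-M_{j-1})_+=\mathbb EM_j-\mathbb EM_{j-1}.$$
Summing over $j$ gives $\mathbb E(X_0-M_N)_+\le\mathbb EM_N/N$. Now average over $q$. ∎

### Proof of Theorem 3.1

By Markov's inequality, $\Xi\le\mathrm{RC}_m^{[N]}(H)/(N\delta)$ with probability at least $1-\delta$. Condition on $F$. By (2.2),
$$\mathbb ET_F\le\mathrm{RC}_m^{[N]}(H)+\mathrm{RC}_{n_t}(H).$$
It remains to show that $\Pr(T_F-\mathbb ET_F>\varsigma)\le\delta$. We use the martingale method of Yurinskii (1974).

Replace one fold by an independent copy. Let $\rho$ and $\rho'$ be the suprema over $H$ on the old and new fold. Then $\bar\rho(F)$ changes by at most $(\rho+\rho')/K$. Each of the $K-1$ affected training suprema changes by at most $(\rho+\rho')/(K-1)$. Hence $T_F$ changes by at most $2(\rho+\rho')/K$.

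Let $d_q$ be the martingale differences of $T_F$ obtained by revealing the folds in order. Symmetrizing with an independent copy of fold $q$ and using convexity gives
$$\mathbb E|d_q|^\nu\le\mathbb E(4\rho/K)^\nu,\qquad \mathbb E[e^{\lambda d_q}\mid\text{folds }1,\dots,q-1]\le\mathbb E\cosh(4\lambda\rho/K).$$
The first value of $\varsigma$ follows from the von Bahr–Esseen and Markov inequalities.

If $a=\|\rho\|_{\Psi_2}$, then $\mathbb E\rho^{2k}\le k!\,a^{2k}$. Since $(2k)!\ge2^k(k!)^2$, we get $\mathbb E\cosh(x\rho)\le e^{x^2a^2/2}$. Thus
$$\mathbb Ee^{\lambda(T_F-\mathbb ET_F)}\le e^{8\lambda^2a^2/K},$$
and Chernoff's bound gives the second value.

If $a=\|\rho\|_{\Psi_1}$, then $\sum_{k\ge1}\mathbb E\rho^k/(k!\,a^k)\le1$. Hence $\mathbb E\cosh(x\rho)\le1+x^2a^2$ for $|x|\le1/a$, and
$$\mathbb Ee^{\lambda(T_F-\mathbb ET_F)}\le e^{16\lambda^2a^2/K}\qquad\text{for }0\le\lambda\le K/(4a).$$
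Taking $\lambda=\min\{\sqrt{tK},K\}/(4a)$ gives the third value. ∎

### Proof of Theorem 3.2

Write $\Gamma=\Gamma(\delta)$. The variable $n\bar\rho(F)$ is the supremum of $\sum_q\pm\sum_{i\in I_q}h_q(Z_i)$ over all signs and all $h_1,\dots,h_K\in F$. Apply Talagrand's inequality with $X_i=(i,Z_i)$, and also to a single training set. Since $n_t\ge n/2$, we obtain, for $2\le k\le t$,
$$
\|\bar\rho(F)\|_k\le C\big(\mathbb E\rho_1(F)+\sigma\sqrt{k/n}+k\xi/n\big), \tag{A.1}
$$
$$
\|\rho_{-q}(H)\|_k\le C\big(\mathbb E\rho_{-1}(H)+\sigma\sqrt{k/n}+k\xi/n\big). \tag{A.2}
$$

**1. The upper bound.** Use Lemma 3.1 with $N=\lfloor1/\delta\rfloor\ge1/(2\delta)$. With probability at least $1-\delta/2$, we have $\Xi\le4\,\mathrm{RC}_m^{[N]}(H)$. Conditionally on $F$, (A.1) and (A.2) give $\|T_F\|_t\le C(\Theta+r)$. Markov's inequality then gives $T_F\le2eC(\Theta+r)$ except with probability $(2e)^{-t}\le\delta/2$.

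**2. The checksum.** Let $F\subset H$ have $N$ elements. Let $\psi$ be a measurable rule that assigns an element of $F$ to the data in a fold. Write $\psi_q$ for its value on fold $q$, and set
$$U_\psi=\frac1K\sum_q(P_q-P_{-q})\psi_q.$$
Note that $|U_\psi|\le2\bar\rho(F)$.

Label the elements of $F$ by $\mathbb Z/N\mathbb Z$. For each residue $z$, define an algorithm $A_z$ as follows. It cuts its input into $K-1$ consecutive blocks of size $m$, applies $\psi$ to each, and subtracts the sum of the resulting labels from $z$. It returns a model with that label.

On the event that the labels of $\psi_1,\dots,\psi_K$ sum to $z$, we have $h_{b_q}=\psi_q$ for every $q$, so $G(A_z)=U_\psi$. These $N$ events cover the sample space. Therefore
$$
\Pr(|U_\psi|>\Gamma)\le N\delta. \tag{A.3}
$$

**3. The variance term.** We claim that
$$
\sigma\sqrt{t/n}\le C(\Gamma+r). \tag{A.4}
$$
We may assume that $\sigma\sqrt{t/n}>r$. Since $\xi\ge\sigma$, this implies $t\le n$. It also implies $k\xi/n\le\sigma\sqrt{k/n}$ for all $k\le t$.

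Choose $h\in H$ with $Ph^2\ge\sigma^2/4$. Put $x_q=P_qh$, and let $\mu$ be a median of $x_1$. Consider a rule that picks $h$ when an indicator $\chi_q$ equals one, and picks $0$ otherwise. For this rule,
$$U_\psi=\frac1{K(K-1)}\sum_{q\ne q'}\chi_q(1-\chi_{q'})(x_q-x_{q'}).$$
Let $U$ be the sum of these statistics for $\chi_q=1\{x_q>\mu\}$ and for $\chi_q=1\{x_q\ge\mu\}$. By (A.3), $\Pr(U>2\Gamma)\le4\delta$. Moreover,
$$U\ge\frac1{K(K-1)}\sum_{q\ne q'}\Big[(x_q-\mu)_+1\{x_{q'}\le\mu\}+(\mu-x_q)_+1\{x_{q'}\ge\mu\}\Big].$$

Let $S\subset[K]$ have size $\lfloor K/2\rfloor$ or $\lceil K/2\rceil$. Keep only the terms with $q\in S$ and $q'\notin S$. Since $K-|S|\ge(K-1)/2$,
$$\mathbb E[U\mid x_q,\ q\in S]\ge\frac1{4K}\sum_{q\in S}|x_q-\mu|.$$
Apply this to $S$ and to its complement. Since $|\mu|\le\mathbb E|x_1-\mu|$, we get, for every $k\ge1$,
$$
16\|U\|_k\ge\|\bar\rho(\{h\})\|_k\ge\max\{\mathbb E|x_1|,\ \|P_{[n]}h\|_k\}. \tag{A.5}
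$$

For even $k\le n$, expand the $k$th power and keep the terms in which every index present occurs exactly twice. This gives
$$\mathbb E\Big(\sum_i\omega_ih(Z_i)\Big)^k\ge\binom n{k/2}\frac{k!}{2^{k/2}}(Ph^2)^{k/2}\ge\Big(\frac{\sigma\sqrt{nk}}{2e}\Big)^k.$$
By symmetrization, $\|P_{[n]}h\|_k\ge c\sigma\sqrt{k/n}$.

Now let $k$ be even with $2\le k\le t/2$. From $0\le U\le4\bar\rho(\{h\})$, (A.1) and (A.5),
$$\|U\|_k\ge c\sigma\sqrt{k/n},\qquad\|U\|_{2k}\le C_1\|U\|_k,$$
where $C_1\ge e$ is absolute. The Paley–Zygmund inequality for $U^k$ gives
$$\Pr(U\ge\|U\|_k/2)\ge\tfrac12C_1^{-2k}.$$
Take the largest even $k\le t/(4\log C_1)$. For small $\delta_0$, we have $k\ge\max\{2,ct\}$, and the last probability is at least $e^{-t/2}/2>4\delta$. Hence $\|U\|_k\le4\Gamma$, which proves (A.4).

In particular, $a_0:=\sigma/\sqrt n+\xi/n$ satisfies $a_0\le C(\Gamma+r)$.

**4. The subclass term.** Let $F\subset H$ be finite, put $a=\mathbb E\rho_1(F)$, and suppose that $a>a_0$. Let $\psi_q$ be either a maximizer or a minimizer of $P_qh$ over $F\cup\{0\}$. By independence, $\mathbb EP_{-q}\psi_q=0$. Also,
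$$\rho_1(F)\le\max_{h\in F\cup\{0\}}P_1h-\min_{h\in F\cup\{0\}}P_1h.$$
So one of the two rules has $|\mathbb EU_\psi|\ge a/2$.

By (A.1), $\|U_\psi\|_2\le Ca$. The Paley–Zygmund inequality gives $\Pr(|U_\psi|\ge a/4)\ge c_1$ for an absolute $c_1>0$. If $(|F|+1)\delta<c_1$, then (A.3) yields $a\le4\Gamma$.

For small $\delta_0$, every set with at most $1/\delta$ elements is a union of at most $\lceil4/c_1\rceil$ sets that satisfy this size condition. The functional $\mathbb E\rho_1(\cdot)$ is subadditive under unions. By (2.2),
$$
\mathrm{RC}_m^{[1/\delta]}(H)\le C(\Gamma+a_0)\le C(\Gamma+r). \tag{A.6}
$$

**5. The training term.** Put $a=\mathbb E\rho_{-1}(H)$, and suppose that $a>a_0$. Since $0\in H$, one choice of sign has $\mathbb E\sup_h(\pm P_{-1}h)\ge a/2$. Let $A$ return the first model for which $\pm P_{-q}h_b$ is at least half of $\sup_h(\pm P_{-q}h)$. Write $G(A)=V-T$, where
$$V=\frac1K\sum_qP_qh_{b_q},\qquad T=\frac1K\sum_qP_{-q}h_{b_q}.$$

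Then $|\mathbb ET|\ge a/4$, and $\|T\|_2\le Ca$ by (A.2). Hence $\Pr(|T|\ge a/8)\ge c_2$ for an absolute $c_2>0$. Since $b_q$ is independent of fold $q$, we also have $\mathbb E|V|\le\mathrm{RC}_m^{[1]}(H)$. Therefore, with probability at least $c_2/2$,
$$|G(A)|\ge a/8-2\,\mathrm{RC}_m^{[1]}(H)/c_2.$$
For $\delta_0<c_2/2$, the right side is at most $\Gamma$. By (A.6) and (2.2), $\mathrm{RC}_{n_t}(H)\le C(\Gamma+r)$. The same conclusion is immediate if $a\le a_0$.

Together with (A.4) and (A.6), this gives $\Theta\le C(\Gamma+r)$. ∎

### Proof of Lemma 4.1

We recall the semigroup argument of the cited papers. With $\tau$ ranging over transpositions, define
$$\mathcal Lv(\pi)=\sum_\tau\big(v(\pi\tau)-v(\pi)\big)=\sum_\tau\big(v(\tau\pi)-v(\pi)\big).$$
The second form shows that $v_q=e^{x\mathcal L}f_q^2$ remains a positive function of $\pi(I_q)$ for all $x\ge0$. Put $\Phi=\prod_q\sqrt{v_q}$. Then
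$$\frac{d}{dx}\mathbb E\Phi=\sum_\tau\mathbb E\Big[\Phi(\pi)\sum_q\frac12\Big(\frac{v_q(\pi\tau)}{v_q(\pi)}-1\Big)\Big].$$
A transposition changes at most two of the sets $I_q$. By the arithmetic–geometric mean inequality, the derivative is at least $\sum_\tau\mathbb E[\Phi(\pi\tau)-\Phi(\pi)]=0$. As $x\to\infty$, each $v_q$ converges to $\mathbb Ef_q(\pi(I_q))^2$. ∎

### Proof of Theorem 4.1

Rescale so that $s=1$. Then $\sigma_0\le1$ and $M\le\sqrt m/L$, where $L\ge2$. If $m=1$, then $|G|\le2M\le1$ and the result is immediate. Assume that $m\ge2$, and fix a symmetric algorithm.

Fix a convex representation of each $h_b$. For a set $I$ of size $m$, let $\sum_ja_j(I)\phi_j$ represent the model fitted outside $I$. The weights $a_j(I)$ depend only on the observations outside $I$. We write $\operatorname{Av}$ for a uniform average over index sets.

**1. Truncation.** Bernstein's inequality shows that, for $|I|=k$ and except with probability $3e^{-x}$,
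$$|P_I\phi_j|\le\sqrt{2x/k}+Mx/k,\qquad P_I\phi_j^2\le2+M^2x/k.$$
Let $D=6\sqrt{(t+\log d)/n}$. Taking $k=n$ and $x=4t+\log d\le4L$, we find that
$$\Omega_0=\{|P_{[n]}\phi_j|\le D\text{ and }P_{[n]}\phi_j^2\le4\text{ for all }j\}$$
has probability at least $1-3e^{-4t}$.

For $|I|=m$, call $(I,j)$ *regular* if $P_I\phi_j\le4L/\sqrt m$ and $P_I\phi_j^2\le4$. Taking $x=4L$ shows that a given pair is irregular with probability at most $3e^{-4L}$. This event is independent of $a_j(I)$. By Markov's inequality, except with probability $3ne^{-4L}\le3e^{-4t}$,
$$
\frac1K\sum_{q,j}a_j(I_q)1\{(I_q,j)\text{ is irregular}\}\le\frac1n. \tag{A.7}
$$

Define
$$X(I,j)=\sqrt m\,(P_I\phi_j-D)_+1\{(I,j)\text{ is regular}\},\qquad f(I)=\sum_ja_j(I)X(I,j).$$
When $\Omega_0$ and (A.7) hold, (2.1) and $M/n\le D$ give
$$
G\le\frac2{K\sqrt m}\sum_qf(I_q)+6D. \tag{A.8}
$$

**2. Splitting the fold.** Put
$$\alpha(u)=\operatorname{Av}_I\sum_ja_j(I)1\{X(I,j)\ge2u\}.$$
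This vanishes for $u>2L$. Fix $7\le u\le2L$ and set $\eta=u/\sqrt m$, so that $M\eta\le u/L\le2$.

Split $I$ uniformly into $J$ and $J'$ with $|J'|=\lfloor m/2\rfloor$. Both parts have at least $m/3$ elements. Suppose that $X(I,j)\ge2u$. Over the random split, each of the two means of $\phi_j$ has variance at most $12/m$. By Chebyshev's inequality, at least half of the splits satisfy
$$P_J\phi_j\ge D+\eta\quad\text{and}\quad P_{J'}\phi_j\ge D+\eta.$$

Let $O=[n]\setminus J'$. On $\Omega_0$, the second inequality forces $P_O\phi_j\le P_{[n]}\phi_j\le D$. Also $P_O\phi_j^2\le6$, because $|O|\ge3n/4$. Hence, on $\Omega_0$,
$$
\alpha(u)\le2\operatorname{Av}_{J'}\zeta_{J'},\qquad \zeta_{J'}=\sum_jw_j1\{P_{J'}\phi_j\ge\eta\}, \tag{A.9}
$$
where
$$w_j=1\{P_O\phi_j^2\le6\}\operatorname{Av}_{J\subset O}\,a_j(J\cup J')\,1\{(P_J-P_O)\phi_j\ge\eta\}.$$

For fixed $J'$, the $w_j$ depend only on the observations in $O$, and $\sum_jw_j\le1$. Bernstein's inequality without replacement gives
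$$w_j\le\exp\Big(-\frac{u^2/3}{12+4M\eta/3}\Big)\le e^{-u^2/45}.$$

**3. Moments of $\zeta_{J'}$.** Let $k=\lceil t/u\rceil\le t$. Then $kM\eta\le(t+u)/L\le3$.

Take $\ell\le k$ indices, no two of which are neighbors. The sum of the corresponding functions has variance at most $\ell+\ell^2/t\le2\ell$, and it is bounded by $\ell M$. The probability that all $\ell$ means on $J'$ are at least $\eta$ is therefore at most
$$\exp\Big(-\frac{\ell u^2/3}{4+2\ell M\eta/3}\Big)\le e^{-\ell u^2/45}.$$

Condition on the observations in $O$, and expand $\zeta_{J'}^k$ over sequences $(j_1,\dots,j_k)$. Call a position *new* if its index is not a neighbor of any earlier index. The indices in new positions are pairwise non-neighbors, so the last bound applies to them.

Given the earlier indices, the choices for a new position have total weight at most $1$. The choices for any other position have total weight at most $k\Delta e^{-u^2/45}$. Summing over the possible sets of new positions gives
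$$\mathbb E\zeta_{J'}^k\le\sum_{\ell=0}^k\binom k\ell e^{-\ell u^2/45}\big(k\Delta e^{-u^2/45}\big)^{k-\ell}\le\big(2t\Delta e^{-u^2/45}\big)^k.$$

Let $u_0=720\sqrt{\log(2t\Delta)}$. For $u\ge u_0$, the right side is at most $e^{-ku^2/90}$. By Jensen's and Markov's inequalities,
$$\Pr\big(\operatorname{Av}_{J'}\zeta_{J'}>e^{-u^2/180}\big)\le e^{-ku^2/180}\le e^{-tu/180}.$$
Sum this over the multiples of $u_0$ that are at most $2L$. By (A.9), the event
$$\Omega_1=\{\alpha(iu_0)\le2e^{-(iu_0)^2/180}\text{ for all integers }i\ge1\}$$
satisfies $\Pr(\Omega_0\setminus\Omega_1)\le\sum_{i\ge1}e^{-4it}\le2e^{-4t}$.

**4. Averaging over rounds.** Fix a sample in $\Omega_1$. Draw $I$ uniformly, and then draw $j$ with probabilities $a_j(I)$. For $x\ge2u_0$, take $i=\lfloor x/(2u_0)\rfloor$, so that $iu_0\ge x/4$. This gives $\Pr(X(I,j)\ge x)\le2e^{-x^2/2880}$.

Thus $(X-2u_0)_+$ has a subgaussian tail with absolute constants. By Jensen's inequality,
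$$\operatorname{Av}_Ie^{\lambda f(I)}\le\exp\big(\lambda(2u_0+C)+C\lambda^2\big)\qquad\text{for }\lambda\ge0.$$

Permute the sample by an independent uniform permutation $\pi$. This preserves its law. Because the algorithm is symmetric, it also preserves $\Omega_1$ and replaces $f(I_q)$ by $f(\pi(I_q))$. By Lemma 4.1, on $\Omega_1$,
$$\mathbb E_\pi\exp\Big(\lambda\sum_qf(\pi(I_q))\Big)\le\exp\big(K\lambda(2u_0+C)+2CK\lambda^2\big).$$
By Chernoff's bound, the probability that $\Omega_1$ holds and
$$\frac1K\sum_qf(I_q)>2u_0+C+C'\sqrt{t/K}$$
is at most $e^{-4t}$, for an absolute $C'$.

Substituting into (A.8) bounds $G$ as claimed, except with probability $9e^{-4t}$. The same argument for $-H$ bounds $-G$. Finally, $18e^{-4t}\le\delta$. ∎

### Proof of Theorem 5.1

In this proof, constants may depend on $\gamma$ and $R$. Decreasing $\delta_1$ makes $t$, $L$ and $K$ as large as required.

**1. Complexities.** Put $W_{p+1}=\varepsilon$. Every residual $y-\mathbf x^\top\beta$ is a linear combination of $W_0,\dots,W_{p+1}$ whose coefficients have $L^1$ norm at most $1+3R$. So $H$ lies in the convex hull of the functions
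$$
\pm C\,(W_jW_{j'}-\mathbb EW_jW_{j'}),\qquad 0\le j\le j'\le p+1. \tag{A.10}
$$
These functions, and hence all members of $H$, have bounded $\Psi_1$ norm. For any $N\ge2$ such functions and $k\ge c\log N$, the subexponential maximal inequality gives
$$
\big\|\max_h|P_{[k]}h|\big\|_2\le C\sqrt{\log N/k}. \tag{A.11}
$$
Therefore $\mathrm{RC}_k(H)\le C\sqrt{\log p/k}$ for $k\ge m$. For $N\ge2$, we also have $\mathrm{RC}_m^{[N]}(H)\le C\sqrt{\log\min\{p,N\}/m}$.

For the reverse bounds, increase coordinate $j$ of $\beta^*$ by $R/2$. The corresponding element of $H$ is
$$h_j=-R\varepsilon x_j+\tfrac14R^2(x_j^2-1).$$
The signs $\omega_j=\operatorname{sign}(\varepsilon W_j)$, $1\le j\le p$, are independent and uniform, and
$$\mathbb E[h_j\mid\omega_1,\dots,\omega_p]=-\tfrac2\pi R\sqrt{1-\gamma}\,\omega_j.$$
The expected maximum of $N$ independent means of $m$ random signs is at least $c\sqrt{\log N/m}$ for $2\le N\le e^m$. By conditional Jensen,
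$$
w_N:=\mathbb E\max_{j\le N}P_1h_j\ge c\sqrt{\log N/m},\qquad2\le N\le p. \tag{A.12}
$$
This determines the orders of $\mathrm{RC}_m(H)$ and $\mathrm{RC}_m^{[1/\delta]}(H)$.

**2. Arbitrary algorithms.** Since $K\ge L$, the other two terms of $\Theta(\delta)$ are at most $C/\sqrt m$. Also $\xi\le CL$, so
$$r\le CL^2/n\le CL/m\le C/(L\sqrt m).$$
Theorem 3.2 gives the stated order of $\Gamma(\delta)$.

**3. Symmetric algorithms: upper bound.** With probability at least $1-\delta/2$, all $n(p+2)$ Gaussian variables in the sample have absolute value at most $C\sqrt L$. Conditionally on this event, the observations are still i.i.d., and the $W_j$ are still independent and symmetric.

Apply Theorem 4.1 under the conditional law, at level $\delta/2$ and with $g=0$. Use the functions (A.10), recentered under that law. Products with different index pairs are uncorrelated, so $\Delta=1$. Moreover, $\sigma_0\le C$, $M\le CL$ and $\log d\le C\log p$. Since $m\ge L^4$, we have $s\le C$.

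Hence $\Gamma_{\rm sym}(\delta)\le C\sqrt{\log t/m}$. Step 2 also gives $\Gamma_{\rm sym}(\delta)\le C\sqrt{\log p/m}$.

**4. Symmetric algorithms: lower bound.** Fix $2\le N\le p$. Write $w=w_N$ and $v_q=(P_qh_j)_{j\le N}$, and let $|\cdot|_\infty$ be the maximum norm on $\mathbb R^N$. By (A.11) and (A.12), $\mathbb E|v_1|_\infty^2\le C_1w^2$ for some integer constant $C_1\ge1$.

Put $T=32C_1w$ and $\eta=w/8$. Divide the torus $\mathbb R^N/(2T\mathbb Z)^N$ into $C_2^N$ cubes of side $\eta$, where $C_2=512C_1$.

For a cube with center $z$, define an algorithm $A_z$. In round $q$, it computes the representative $\hat v_q\in[-T,T)^N$ of
$$z-\frac1m\sum_{i\notin I_q}\big(h_j(Z_i)\big)_{j\le N}.$$
It returns the model indexed by the first largest coordinate of $\hat v_q$. This algorithm is symmetric.

Suppose that $\sum_qv_q$ falls in the cube. Whenever $|v_q|_\infty\le T/2$, we have $|\hat v_q-v_q|_\infty\le\eta/2$. Thus, in every round,
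$$P_qh_{b_q}\ge Y_q:=\max_jv_{q,j}-\eta-2|v_q|_\infty1\{|v_q|_\infty>T/2\}.$$

The $Y_q$ are i.i.d. and do not depend on $z$. They satisfy
$$\mathbb EY_q\ge w-\eta-4C_1w^2/T=3w/4,\qquad\mathbb EY_q^2\le Cw^2.$$
By (A.11) and (A.12), $\mathbb E\max_{j\le N}|P_{[n]}h_j|\le Cw/\sqrt K$. For large $K$, Chebyshev's and Markov's inequalities show that the event
$$\frac1K\sum_qY_q-\max_{j\le N}|P_{[n]}h_j|\ge\frac w2$$
has probability at least $1/2$.

For some cube, this event and the event that $\sum_qv_q$ falls in the cube hold together with probability at least $C_2^{-N}/2$. On their intersection, (2.1) gives $G(A_z)\ge w/2$.

Take $N=\min\{p,\lfloor ct\rfloor\}$ with $c$ small enough that $C_2^{-N}/2>\delta$. For small $\delta_1$, we have $\lfloor ct\rfloor\ge\max\{2,\sqrt t\}$. Then (A.12) gives
$$\Gamma_{\rm sym}(\delta)\ge w/2\ge c\sqrt{\log\min\{p,t\}/m}.\qquad∎$$
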